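# Source Localization in Expanders: Erasing the Source of an Independent Cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source localization asks where a diffusion started, given one snapshot of the infected nodes. Zhu and Ying proved that, under the independent cascade (IC) model, their Short-Fat Tree (SFT) algorithm finds the source on the Erdős–Rényi (ER) graph until two thirds of the saturation time $t_u$. We study how far such a guarantee extends to $d$-regular expanders of large girth. The infection probability $q$ is constant, $d\ge\log n$, and $\lambda$ denotes the second largest absolute eigenvalue.

(i) There are graphs of girth $\Omega(\log_d n)$ with $\lambda\le(1+\epsilon)2\sqrt{\lceil 1/q\rceil d}$ on which a worst-case source cannot be found after time $\epsilon t_u$, even by an observer who knows which edges transmit.

(ii) If $\lambda\le(1-\epsilon)2\sqrt{d/q}$ and the girth is at least $C\log\log n$, a polynomial-time algorithm that knows $q$ finds every source with high probability until time $t_u-5$. Thus $2\sqrt{d/q}$ is the sharp worst-case threshold for $q=1/2,1/3,\dots$.

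(iii) For every $q<1$, SFT already fails for a worst-case source on some graphs of girth $\Omega(\log_d n)$ with $\lambda\le(1+\epsilon)2\sqrt d$.

(iv) For a uniformly random source and $\lambda\le d^{1/2+\gamma}$, the candidate list needed on the worst graph at time $t$ has size $d^{(2\gamma+o(1))t}$.

The examples in (i) and (iii) have $\log d=o(\sqrt{\log n})$. In (iv), $d$ is a superpolylogarithmic power of two, and $t\to\infty$ is a fixed fraction of $t_u$.

## I. Introduction

An epidemic, a rumor or a piece of malware is usually noticed only after it has spread. An investigator then sees which nodes are infected and must infer where the process began. Most rigorous answers to this problem concern trees.

Zhu and Ying [1] went beyond trees. On the ER graph with average degree $\mu>3\log n$, they showed that SFT identifies the source of an IC diffusion until time $(2/3-\epsilon)t_u$. Their impossibility result starts at $t_u$, when every node is infected. The proof of the guarantee uses the rapid growth of neighborhoods and the scarcity of collisions near the source. This suggests that it might extend to any locally tree-like network with a good spectral gap.

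We show that the extension is false for SFT. It is true for a different algorithm, but only while $\lambda$ stays within a constant factor of the Ramanujan value $2\sqrt{d-1}$. The results below assume constant $q$ and degree at least $\log n$. Section III gives the full conditions.

1. We construct graphs of girth $\Omega(\log_d n)$ with $\lambda\le(1+\epsilon)2\sqrt{\lceil1/q\rceil d}$ in which a growing set of sources produce the same snapshots with high probability. This begins when only $n^{\epsilon+o(1)}$ nodes are infected.
2. Below $(1-\epsilon)2\sqrt{d/q}$, and with girth at least $C\log\log n$, a linear program finds every source until time $t_u-5$. The two bounds match when $1/q$ is an integer. For other $q$ they differ by a factor less than $\sqrt{1+q}$.
3. SFT does not attain this limit. It fails for a worst-case source on some near-Ramanujan graphs on which the linear program succeeds.
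4. For superpolylogarithmic degrees and $\lambda\le d^{1/2+\gamma}$, we determine the exponent of the number of candidates among which a uniformly random source can be hidden.

These results concern regular graphs. They do not settle the interval $(\frac23t_u,t_u)$ on the ER graph itself.

### A. Related Work

Shah and Zaman [2] began the rigorous study of source detection on trees. Zhu, Chen and Ying [3] extended the ER result of [1] to several sources and partial snapshots, with the same fraction $2/3$ and the same impossibility argument. Berenbrink et al. [4] analyzed the IC model on trees when only the currently active nodes are seen, and asked for information-theoretic bounds on networks with cycles. Fanti et al. [5] hide a source by changing the spreading protocol, whereas we change only the network. We know of no earlier spectral threshold for source localization under the IC model.

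Several of our tools are borrowed:

1. Kahale [6] planted a badly behaved subgraph in a Ramanujan graph. Alon, Ganguly and Srivastava [7] and McKenzie and Mohanty [8] did so while keeping large girth. Their examples, which concern eigenvector localization and vertex expansion, are the closest to our first construction.
2. The factor $2$ in our threshold corresponds to the entropy inequality of Gouëzel, Mathéus and Maucourant [9] for random walks on groups. Their extremal examples, finite extensions of free groups, resemble our merging layers and fibers. We prove the tail bound that we need from Carne's Chebyshev expansion [10].
3. Our last construction uses the expansion [11] and girth [12] of random Cayley graphs.

Section II gives the model and the algorithm. Section III states the results and explains the ideas. The proofs are in the appendices.

## II. Model and Algorithm

### A. Model

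Let $G$ be a simple $d$-regular graph on $n$ nodes with adjacency matrix $A$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Put $\lambda(G)=\max(\lambda_2,-\lambda_n)$. The *girth* is the length of a shortest cycle.

The source $s$ is infected at time $0$. Each newly infected node makes one attempt on each uninfected neighbor, and attempts succeed independently with probability $q$. Equivalently [13], each edge is independently *live* with probability $q$, and the snapshot $\mathcal I_t(s)$ is the ball of radius $t$ about $s$ in the live graph. For a set $S$, let $\mathcal I_t(S)=\bigcup_{s\in S}\mathcal I_t(s)$. Following [1, Theorem 5], put
$$R=qd,\qquad t_u=\left\lceil\frac{\log n}{\log R}\right\rceil+2 .$$
We write "w.h.p." for probability tending to one as $n\to\infty$.

SFT works on the subgraph induced by the snapshot and selects a node of minimum eccentricity. It breaks ties by a weighted degree sum over the *boundary nodes*, which are the nodes farthest from the candidate. In our setting this sum depends only on the number of boundary nodes. We assume that remaining ties are broken at random or by node ID.

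### B. The Fat-Tree Deletion Algorithm

The Fat-Tree Deletion (FTD) algorithm receives $G$, $q$ and a snapshot $\mathcal I$.

1. Let $\hat t$ be the positive integer nearest to $\log|\mathcal I|/\log R$, and let $\theta=1/(8\hat t)$.
2. For each $v\in\mathcal I$, let $\mathrm{cost}(v)$ be the minimum of $\sum_{j=0}^{\hat t}R^{-j}\|e_j\|_1$ over nonnegative vectors $x_j,e_j$ indexed by the nodes, subject to
$$x_{\hat t}+e_{\hat t}\ge\mathbf 1_{\mathcal I},\qquad x_j+e_j\ge \frac{Ax_{j+1}}{R}-\theta\mathbf 1\quad(0\le j<\hat t),\qquad x_0(u)=0\quad(u\ne v).$$
3. Return a node of minimum cost.

Informally, $x_j(u)$ measures how much of an $R$-ary tree with infected leaves hangs from $u$, and $e_j$ records deletions. So $\mathrm{cost}(v)$ is the price of destroying all such trees that are not rooted at $v$. FTD solves at most $n$ linear programs of polynomial size.

## III. Main Results

Two of our examples modify a *host*. This is a member of a sequence of $d$-regular graphs $H$ on $n$ nodes with $d$ even and
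$$d>3\log n,\qquad \log d=o(\sqrt{\log n}),\qquad \lambda(H)\le2\sqrt d,\qquad \mathrm{girth}(H)\ge\tfrac12\log_d n .$$

Hosts exist. Let $p<p'$ be primes congruent to $1$ modulo $4$, with $p$ a square modulo $p'$. Then [14] gives a $(p+1)$-regular graph on $p'(p'^2-1)/2$ nodes with $\lambda\le2\sqrt p$ and girth at least $2\log_pp'$. By Linnik's theorem, the least prime $p'\equiv1\pmod{4p^{\lfloor\sqrt p\rfloor}}$ has $\log p'=\Theta(\sqrt p\log p)$, and this choice gives a host.

### A. Main Result 1 (Expanders That Erase the Source)

**Theorem 1.** *Fix $q\in(0,1]$ and $\epsilon\in(0,1)$, and let $k=\lceil1/q\rceil$. There is $c>0$ such that, for every host $H$, there are a $d$-regular graph $G$ on $n=(1+o(1))|H|$ nodes and a node set $S$ with the following properties for large $n$.*

- *$\lambda(G)\le(1+\epsilon)2\sqrt{kd}$, the girth is at least $c\log_dn$, and $|S|\ge e^{c\log_dn}$.*
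- *If $s$ is uniform on $S$, then w.h.p. $\mathcal I_t(s)=\mathcal I_t(S)$ for all $t\ge\epsilon t_u$.*

*Hence every algorithm detects this source with probability $o(1)$, even if it is given $S$, the live graph, and all snapshots from time $\epsilon t_u$ on.*

The proof is in Appendix A. We surround $S$ by a cut in which every node is infected at the earliest possible time, whichever source was used. No information about the source then crosses the cut.

The nodes of such a cut need many parents, which would make $\lambda$ large if the cut were a whole layer. We therefore build it in two stages. First, a small set of *beacons* is saturated. Later, the descendants of the beacons outgrow the rest of the cascade and saturate its next layer. For this second stage the infection must stay dense among those descendants. Giving each node $k$ parents offsets the factor $q$ lost per step, and multiplies $\lambda$ by $\sqrt k$.

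### B. Main Result 2 (Detection Below the Threshold)

**Theorem 2.** *Fix $q,\epsilon\in(0,1)$. There is a constant $C$ such that, for every source, FTD returns the source w.h.p. under the following conditions.*

- *$d\ge\log n$ and the girth is at least $C\log\log n$.*
- *$\lambda(G)\le(1-\epsilon)2\sqrt{d/q}$.*
- *$1\le t\le t_u-5$.*

The proof is in Appendix B. A wrong candidate must destroy the true infection tree, which costs a constant. The true source pays only for collisions, and the spectral condition makes their total cost $o(1)$.

**Remark 1.** The graphs of Theorem 1 satisfy the degree and girth conditions of Theorem 2. So the threshold $2\sqrt{d/q}$ is sharp for $q=1/2,1/3,\dots$.

**Remark 2.** For every $q<1$, Theorem 2 covers all non-bipartite Ramanujan graphs that meet its first condition.

### C. Main Result 3 (The Failure of SFT on Near-Ramanujan Graphs)

**Theorem 3.** *Fix $q,\epsilon\in(0,1)$. For every host $H$ there are a $d$-regular graph $G$ on $n=(1+o(1))|H|$ nodes and a node set $S$ with the following properties for large $n$.*

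- *$\lambda(G)\le(1+\epsilon)2\sqrt d$ and the girth is $\Omega(\log_dn)$.*
- *If $s$ is uniform on $S$, then SFT detects $s$ with probability $o(1)$ at every time $t\ge\epsilon t_u$.*

The proof is in Appendix C. Once all nodes near $S$ are infected, SFT measures distances along live and dead edges alike. It then faces the example of Theorem 1 with $q=1$. For small $\epsilon$, FTD succeeds on the same graphs until time $t_u-5$.

### D. Main Result 4 (The List Size for a Uniformly Random Source)

The set $S$ above is a small part of the network. With a larger eigenvalue, every source can be hidden.

**Theorem 4.** *Fix $q\in(0,1]$, $\gamma\in(0,\frac12)$ and $\alpha\in(0,1)$. Let $d,t\to\infty$ with $d$ a power of two and $t=d^{o(1)}$. Consider $d$-regular graphs with $\lambda\le d^{1/2+\gamma}$ and $d^{t/\alpha}\le n\le2d^{t/\alpha}$, so that $t=(\alpha+o(1))t_u$.*

- *On every such graph, a polynomial-time algorithm that knows $q$ ranks the source among the first $d^{(2\gamma+o(1))t}$ nodes w.h.p.*
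- *There are a vertex-transitive such graph of girth $\Omega(t)$ and a number $M=d^{(2\gamma-o(1))t}$ for which every list of $o(M)$ nodes computed from the snapshot misses a uniformly random source w.h.p.*

The proof is in Appendix D. The example is divided into fibers of $M$ nodes. The cascade fills every fiber that it touches, so the snapshot depends only on the fiber of the source.

## IV. Conclusions

Large girth and a nearly optimal spectral gap do not imply the guarantee of SFT. On regular graphs of large girth and degree at least $\log n$, a worst-case source can be found below $2\sqrt{d/q}$ and can be erased above $2\sqrt{\lceil1/q\rceil d}$. We have not determined the exact threshold when $1/q$ is not an integer, or whether a uniformly random source can be hidden with $\lambda=O(\sqrt d)$.

## Appendix A. Proof of Theorem 1

The standard facts (E1)–(E4) are listed in Appendix E. In this appendix and Appendix C, $n=|H|$ is large.

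Let $\eta=\min(\epsilon/2,1/200)$, and fix an integer $m\ge1$ with $2(m+1)\le e^{\eta^2m}$. Let $T$ be the largest multiple of $m$ not exceeding $(q\eta^2/100)\log_dn$. Put
$$b=\lfloor\eta^2d\rfloor,\quad M=\lfloor e^{\eta^2T}\rfloor,\quad\delta=e^{-4\eta^2T},\quad r=\left\lfloor\frac{\eta^2T}{\log(4/q)}\right\rfloor,\quad g=\lfloor r/3\rfloor .$$
The host conditions give
$$d=e^{o(T)},\qquad e^{O(T)}=d^{o(T)},\qquad d^{7T}e^{-qb/2}\to0. \tag{1}$$

### A. Planting a Gadget

A *gadget* is a graph of girth at least $g$ with at most $d^{7T}$ nodes, arranged in layers, that satisfies the following.

- Its edges are *ordinary* edges, which join consecutive layers, and *collector* edges, which form a forest of maximum degree at most $b+1$.
- Each node of the last layer has exactly one edge, and it is ordinary. All other nodes have degree $d$.
- Every node has load at most $(1+\eta)kd$. The *load* of $u$ is the sum, over the children $w$ of $u$, of the number of parents of $w$, counting ordinary edges only.

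**Lemma 1.** *A gadget $\Gamma$ can be attached to the host along its last layer to give a $d$-regular graph $G$ with $(1+o(1))n$ nodes, girth at least $g$, and $\lambda(G)\le(1+\epsilon)2\sqrt{kd}$.*

*Proof.* Since $d$ is even, the last layer has an even number $2p$ of nodes. Greedily choose $p$ edges of $H$ at mutual distance at least $g$, which is possible because $pd^{g+1}=o(n)$. Delete them and identify their endpoints with the last layer of $\Gamma$. In what remains of $H$, these endpoints are at mutual distance at least $g$. So $G$ is $d$-regular and has girth at least $g$.

Let $C_j$ be the matrix of ordinary edges from layer $j$ to layer $j+1$. The row sums of $C_jC_j^{\mathsf T}$ are the loads, so $\|C_j\|^2\le(1+\eta)kd$. The ordinary edges together have norm at most $2\max_j\|C_j\|$. By (E2), $\Gamma$ has norm at most
$$\Lambda=2\sqrt{(1+\eta)kd}+2\sqrt b .$$
The same bound holds if $\Gamma$ is extended by layers of nodes with one parent each.

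We combine the two parts by the standard IMS localization identity. Fix a large constant $L$ and put
$$\phi(u)=\frac{\pi}{2L}\min\big(L,\mathrm{dist}(u,\Gamma)\big).$$
For a vector $f$, let $f_1=f\cos\phi$ and $f_2=f\sin\phi$. Summing over ordered pairs of neighbors,
$$\langle f,Af\rangle=\langle f_1,Af_1\rangle+\langle f_2,Af_2\rangle+\sum_{u\sim v}\big(1-\cos(\phi(u)-\phi(v))\big)f(u)f(v).$$

The host nodes within distance $L$ of $\Gamma$ induce disjoint trees. Hence the first term is at most $\Lambda\|f_1\|^2$ in absolute value, and the last is at most $4\sqrt d\,L^{-2}\|f\|^2$. The vector $f_2$ vanishes on $\Gamma$, so the second term is the quadratic form of $H$. It is always at least $-2\sqrt d\|f_2\|^2$, and it is at most $2\sqrt d\|f_2\|^2$ on the hyperplane $\sum_uf_2(u)=0$.

The min–max principle gives $\lambda(G)\le\Lambda+4\sqrt d\,L^{-2}$. This proves the lemma for large $L$. ∎

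### B. Building Blocks

A *stub* is an edge slot not yet used. We apply three kinds of step to a set of nodes in one layer.

- A *plain step* gives each stub its own new child.
- A *merging step* repeatedly finds $k$ stubs whose nodes are at mutual distance at least $g$ in the current graph, and gives them one common new child. When no such group remains, at most $kd^{g+1}$ stubs are left, because a ball of radius $g-1$ has at most $d^g$ nodes. These stubs get their own children.
- A *slow step* merges $\lfloor\eta d\rfloor$ stubs of each node in groups of $2k$, and the other stubs in groups of $k$, by the same rule.

These steps create ordinary edges, keep the girth at least $g$, and respect the load bound.

For $\xi\le d^{-2}$, let $h(\xi)=\lceil2\log_d(1/\xi)\rceil+1$, so that $d^{h(\xi)}\le\xi^{-3}$. A *$\xi$-collector from $U$ to $Y$* consists of one complete $b$-ary tree of height $h(\xi)$ rooted at each $y\in Y$. The other internal nodes are new, and the leaves are distinct nodes of $U$.

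The leaves are chosen one at a time. Each is uniform among the unused nodes of $U$ at distance at least $g$ from the node to which it will be joined. This also keeps the girth at least $g$.

**Lemma 2.** *Let $|Y|\le d^{7T}$, and let $W\subseteq U$ be fixed before the leaves are chosen. Suppose that*
$$|W|\ge2\xi|U|\qquad\text{and}\qquad|W|\ge2\big(|Y|\xi^{-3}+d^g\big).\tag{2}$$
*Then the collector can be built, and w.h.p. every $y\in Y$ is joined to $W$ by a live path of length $h(\xi)$ in its tree.*

*Proof.* At least half of $W$ is available at each choice. So each leaf lies in $W$ with conditional probability at least $\xi$, and these indicators dominate independent Bernoulli$(\xi)$ variables.

In the independent model, let $p_i$ be the probability that a node of height $i$ has a live path to a marked leaf of its subtree. Then $p_0=\xi$ and $1-p_{i+1}\le e^{-qbp_i}$. Since $qb/2\ge\sqrt d$, we get $p_{i+1}\ge\min(\frac12,\sqrt d\,p_i)$. Thus $p_{h(\xi)-1}\ge\frac12$ and $1-p_{h(\xi)}\le e^{-qb/2}$. A union bound and (1) finish the proof. ∎

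### C. The Construction

Let $h=h(\delta)=o(T)$ and $\ell=r+2h+T\le2T$.

1. Layer $0$ is a set $S$ of $M$ nodes. Apply $r$ plain steps.
2. Place a set $B$ of $\lfloor\delta^4d^r\rfloor$ new nodes, the beacons, in layer $r+h$. Build a $\delta$-collector from layer $r$ to $B$, with its internal nodes in the intervening layers. Complete layers $r,\dots,r+h-1$ by plain steps.
3. Let $U_0=B$, and let $D_0$ be the rest of layer $r+h$. Obtain $U_1,\dots,U_T$ from $U_0$ by merging steps, and $D_1,\dots,D_T$ from $D_0$ by slow steps.
4. Apply $h$ plain steps to $D_T$, and call the resulting subset of layer $\ell$ $Y$. Build a $\delta$-collector from $U_T$ to $Y$, again through the intervening layers.
5. Complete all layers up to $\ell$ by plain steps.

The result is a gadget with last layer $\ell+1$ and at most $2Md^{\ell+1}\le d^{3T}$ nodes. A path is *downward* if each of its edges leads to the next layer.

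By (1), $|B|\ge d^{2g}$ and $|D_0|\le Md^{r+h}\le\delta^{-4}d^r$. The steps give
$$|U_{i+1}|\le\frac dk|U_i|+kd^{g+1},\qquad|D_{i+1}|\le e^{-\eta/3}\frac dk|D_i|+3kd^{g+1}.$$
With $Q=d^r(d/k)^T$, it follows that
$$|U_T|\le2|B|(d/k)^T,\qquad|Y|\le d^h|D_T|\le2\delta^{-7}e^{-\eta T/3}Q.\tag{3}$$

**Lemma 3.** *W.h.p., at least $e^{-3\eta^2T}|B|(d/k)^T$ nodes of $U_T$ are reached from $B$ by live downward paths.*

*Proof.* By monotonicity, we may assume that edges are live with probability $1/k$. Condition on the set $W\subseteq U_i$ of reached nodes, and suppose that $|W|\ge d^{2g}$. For $w\in U_{i+m}$, let $Z_w$ count the live downward paths from $W$ to $w$. Every node has at least $d-b$ children, so
$$\sum_w\mathbb EZ_w\ge|W|\big((1-\eta^2)d/k\big)^m .$$

Since $2m<g$, the ancestors of $w$ in these $m$ layers form a tree in which each node has at most $k$ parents. Fix one path to $w$. At most $k^j$ paths differ from it in exactly their first $j$ edges, and each is live with conditional probability $k^{-j}$. Hence $\mathbb EZ_w^2\le(m+1)\mathbb EZ_w$, which gives
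$$\Pr(Z_w>0)\ge\frac{\mathbb EZ_w}{m+1}.$$

The events $Z_w>0$ and $Z_{w'}>0$ are independent unless $w$ and $w'$ share an ancestor in $U_i$. For each $w$, at most $(kd)^m$ nodes $w'$ do so. By Chebyshev's inequality, the number of reached nodes in $U_{i+m}$ is at least half its mean, except with probability $4(kd)^md^{-2g}$.

By the choice of $m$, half the mean is at least $e^{-3\eta^2m}(d/k)^m|W|$. Iterating over the $T/m$ blocks proves the lemma. ∎

### D. Erasure

Fix $s\in S$. By (E1), w.h.p. $s$ has live downward paths to at least $(qd/4)^r\ge e^{-\eta^2T}d^r$ nodes of layer $r$. That layer has at most $Md^r$ nodes, and $|B|\delta^{-3}\le\delta d^r$. So (2) holds for the first collector.

For the second collector, let $W$ be the reached set of Lemma 3. Then $|W|\ge2\delta|U_T|$ and $|W|\ge\delta^5Q$. By (3),
$$\frac{|Y|\delta^{-3}}{|W|}\le2\delta^{-15}e^{-\eta T/3}=2e^{(60\eta^2-\eta/3)T}\to0 .$$
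Also $|W|\ge d^{2g}$, so (2) holds again. By Lemma 2 and (1), the following events hold w.h.p.

- $E_1$: every node of $B\cup Y$ is reached from $s$ by a live downward path.
- $E_2$: every node in layers $0,\dots,\ell$ has a live edge to one of its children, of which it has at least $d/2$.

By averaging, we can fix the collectors so that both events hold w.h.p. for $s$ uniform on $S$. Plant this gadget by Lemma 1.

Call a node *inner* if it is not in $B\cup Y$ and lies in layers $0,\dots,r+h$, in some $D_i$, or in the plain trees from $D_T$ to $Y$. Every neighbor of an inner node is inner or lies in $B\cup Y$.

Assume $E_1$ and $E_2$. Each inner node has a live path of length at most $\ell$ to $B\cup Y$, so it is infected by time $2\ell$. Now take a live path from any node of $S$ to a node that is not inner. It passes through some $z\in B\cup Y$, after at least as many steps as the layer number of $z$. By $E_1$, we can replace its initial segment by a live path from $s$ that is no longer.

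Therefore $\mathcal I_t(s)=\mathcal I_t(S)$ for all $t\ge2\ell$, and $2\ell\le\epsilon t_u$. The live graph and the sets $\mathcal I_t(S)$ are independent of $s$. So any algorithm succeeds with probability at most $1/M+o(1)$. ∎

## Appendix B. Proof of Theorem 2

Let $g$ be the girth and $\beta=(1-\epsilon/2)^{g/6}$. Implied constants depend only on $q$ and $\epsilon$. For large $C$, the hypotheses give
$$R^{t+2}\le n,\qquad t/R\to0,\qquad t^2\beta\to0.\tag{4}$$

### A. Spreading of the Random Walk

Let $P=A/d$ and $\tau_m=((1-\epsilon)/R)^m+1/n$.

**Lemma 4.** *For large $d$, every node $z$ and every $m\ge1$,*
$$\sum_{w:\,P^m(z,w)>2\tau_m}P^m(z,w)\le8(1-\epsilon/2)^{m/3}.$$

*Proof.* Put $\rho=2(1-\epsilon)/\sqrt R\ge\lambda(G)/d$, $f=\mathbf 1_z-\mathbf 1/n$ and $v=P^mf$. Let $T_i$ be the Chebyshev polynomials, and let $\Sigma$ be a sum of $m$ independent uniform signs. The identity $x^m=\mathbb E\,T_{|\Sigma|}(x)$ gives
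$$v=\rho^m\,\mathbb E\,T_{|\Sigma|}(P/\rho)f .$$

Since $f\perp\mathbf 1$, we have $\|T_i(P/\rho)f\|_2\le1$. The recurrence $T_{i+1}=2xT_i-T_{i-1}$ gives $\|T_i(P/\rho)f\|_1\le2\zeta^i$, where $\zeta=2/\rho+1$. By Hölder's inequality, $\|T_i(P/\rho)f\|_{4/3}\le\sqrt2\,\zeta^{i/2}$. Hence
$$\|v\|_{4/3}\le2\sqrt2\left(\rho\,\frac{\zeta^{1/2}+\zeta^{-1/2}}2\right)^m=2\sqrt2\left((1+O(\rho))\sqrt{\rho/2}\right)^m .$$

If $P^m(z,w)>2\tau_m$, then $v(w)>P^m(z,w)/2>\tau_m$. The sum in the lemma is therefore at most
$$2\tau_m^{-1/3}\|v\|_{4/3}^{4/3}\le8\big((1+O(\rho))(1-\epsilon)\big)^{m/3}.$$
Since $\rho\to0$, the lemma follows. ∎

### B. Bounds on Collisions

Let $F_j$ be the set of nodes first infected at time $j$. The *parent* of a node is the node of smallest ID whose attempt infected it. Put $m_0=\lceil g/2\rceil-1$.

Call $w\in F_j$ *light* if, for each $m_0\le m\le j$, its ancestor $z\in F_{j-m}$ satisfies $P^m(z,w)\le2\tau_m$. Let $L_j$ be the set of light nodes in $F_j$. Let $N_j(u)$ count the neighbors of $u$ in $L_j$ that are not children of $u$, and put
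$$K_j=\sum_uN_j(u)(N_j(u)-1).$$

**Lemma 5.** *For $j\le t$,*
$$\mathbb E|F_j\setminus L_j|=O(\beta R^j),\qquad\mathbb EK_j=O\big(R^{j+1}(\beta+R^{j-t-1})\big).$$

*Proof.* A given path of length $j$ is live with probability $q^j$. There are $d^{j-m}$ walks of length $j-m$ from $s$, and $d^mP^m(z,w)$ walks of length $m$ from $z$ to $w$. Summing Lemma 4 over $m\ge m_0$ gives the first bound.

The variable $K_j$ counts triples $(w,w',u)$ in which $w\ne w'$ lie in $L_j$ and $u$ is a common neighbor that is the parent of neither. Let $z\in F_{j-m}$ be the last common ancestor of $w$ and $w'$. The tree path between them differs from the path $w,u,w'$. So $g\le2m+2$, that is, $m\ge m_0$.

The paths from $s$ to $w$ and $w'$ form a tree with $j+m$ live edges. Let $f_{z,m}$ be the vector $P^m(z,\cdot)$ with its entries above $2\tau_m$ replaced by zero. Counting these trees by walks gives
$$\mathbb EK_j\le\sum_{m=m_0}^jR^{j+m}\max_z\|Af_{z,m}\|_2^2 .$$
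Since $\|f_{z,m}\|_1\le1$ and $\|f_{z,m}\|_2^2\le2\tau_m$,
$$\|Af_{z,m}\|_2^2\le\frac{d^2}n+2\lambda(G)^2\tau_m=O\left(\frac{R^2}n+R^{1-m}(1-\epsilon)^m\right).$$
Sum over $m$ and use $R^{t+2}\le n$. ∎

### C. Bounds on the Number of Infected Nodes

Given the history up to time $j$, the descendants of a node of $F_j$ are dominated by a branching process with $\mathrm{Bi}(d,q)$ offspring. Its generation sizes $Z_i$ satisfy
$$\mathbb EZ_i=R^i,\qquad\mathrm{Var}(Z_i/R^i)\le2/R.\tag{5}$$

**Lemma 6.** *W.h.p., $|F_j|\le2R^j$ for all $j\le t$, and $|F_t|\ge R^t/2$.*

*Proof.* By (5), the upper bounds fail with probability at most $2t/R$.

At least $(d-1)|L_j|-K_j$ nodes $u$ have $N_j(u)\ge1$. Each of them that is not yet infected joins $F_{j+1}$ with conditional probability at least $q$. Since $\mathbb E|\mathcal I_j(s)|\le2R^j$, Lemma 5 gives
$$\frac{\mathbb E|F_{j+1}|}{R^{j+1}}\ge\frac{\mathbb E|F_j|}{R^j}-O(\beta+1/R).$$
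So $X=|F_t|/R^t$ has mean $1-o(1)$. By (5), $\mathbb E(X-1)_+=o(1)$. Hence $\mathbb E(1-X)_+=o(1)$, and Markov's inequality gives the lower bound. ∎

### D. Comparison of the Costs

On the event of Lemma 6, $\hat t=t$. It therefore suffices to analyze the program with the true $t$.

*Wrong candidates.* Take a feasible solution for $v\ne s$, and put $X_j=R^{-j}\sum_{u\in F_j}x_j(u)$. Then $X_0=0$. Every node of $F_{j+1}$ has a neighbor in $F_j$, so summing the constraints over $F_j$ gives
$$R^{-j}\|e_j\|_1\ge X_{j+1}-X_j-\theta R^{-j}|F_j|\qquad(j<t).$$
Also $R^{-t}\|e_t\|_1\ge R^{-t}|F_t|-X_t$. On the event of Lemma 6, adding these inequalities shows that
$$\mathrm{cost}(v)\ge\tfrac12-2\theta t=\tfrac14\qquad\text{for all }v\ne s .$$

*The source.* For $u\in F_j$, let $y_j(u)$ be $R^{j-t}$ times the number of descendants of $u$ in $F_t$, and let $y_j$ vanish elsewhere. In particular $y_t=\mathbf 1_{F_t}$. Set $x_j(u)=y_j(u)$ if $u\in L_j$ and $y_j(u)\le2$, and $x_j(u)=0$ otherwise. Take the smallest feasible $e_j$.

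We have $Ax_{j+1}\le Ry_j+2N_{j+1}$. By (4), $\theta R\ge4$ for large $n$. Hence, for $j<t$,
$$e_j\le(y_j-x_j)+\left(\frac{2N_{j+1}}R-\theta\right)_+\le(y_j-x_j)+\frac{8N_{j+1}(N_{j+1}-1)}{\theta R^2}.$$

The set $L_j$ is determined by the history up to time $j$. Also $y\mathbf 1\{y>2\}\le2(y-1)_+^2$. So (5) and Lemma 5 give
$$\mathbb E\|y_j-x_j\|_1=O\big(R^j(\beta+1/R)\big).$$
Finally, $\|e_t\|_1=|\mathcal I_{t-1}(s)|+|F_t\setminus L_t|$. Combining these bounds with Lemma 5,
$$\mathbb E\,\mathrm{cost}(s)=O\Big(t(\beta+1/R)+t\sum_{j<t}(\beta+R^{j-t})\Big)=O(t^2\beta+t/R)=o(1).$$
Thus $\mathrm{cost}(s)<1/4$ w.h.p., and FTD returns $s$. ∎

## Appendix C. Proof of Theorem 3

Build the gadget of Appendix A with $k=1$ and all other parameters unchanged. Apply its analysis with every edge live. This gives a fixed gadget in which all but $o(M)$ nodes of $S$ have a downward path to every node of $B\cup Y$. Remove the exceptions from $S$, keeping them in the graph.

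Let $Y'$ be layer $\ell+1$. Reserve $b$ stubs at each of its nodes, and continue by plain steps to layer $3\ell$, which we call $U'$. Build a $\xi$-collector from $U'$ to $Y'$, where
$$\xi=\frac{(q/4)^{3\ell}}{2M}=e^{-\Theta(T)}.$$
Assign its new nodes to layer $3\ell$, and finish with one plain step. The three collectors are node-disjoint, and the result is a gadget with $k=1$. Lemma 1 gives the required girth and spectrum.

Now let edges be live with probability $q$. Each node above layer $3\ell$ has at least $d/2$ children of which it is the only ordinary parent. By (E1), w.h.p. $s$ reaches a set $W\subseteq U'$ of size at least $(qd/4)^{3\ell}$ by time $3\ell$. Since $|U'|\le Md^{3\ell}$ and $|Y'|\xi^{-3}\le d^{\ell+o(T)}$, condition (2) holds.

By Lemma 2, w.h.p. all of $Y'$ is infected by time $3\ell+h(\xi)$. By $E_2$, all nodes of layers $0,\dots,\ell$ are then infected by time $6\ell\le\epsilon t_u$. Fix the third collector by averaging over $s\in S$.

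Assume these events, and let $t\ge6\ell$. Measure distances in the subgraph induced by the snapshot. The new collector meets only layers beyond $\ell$, so it does not shorten any path from $S$ to $B\cup Y$. For every $s'\in S$ and every infected node $v$ that is not inner,
$$\mathrm{dist}(s',v)=\min_{z\in B\cup Y}\big(\mathrm{layer}(z)+\mathrm{dist}(z,v)\big).$$
The right side does not depend on $s'$.

Inner nodes are within distance $2\ell$ of $s'$. The eccentricity of $s'$ exceeds $2\ell$, because the snapshot has at least $|W|>2d^{2\ell}$ nodes. So all nodes of $S$ have the same eccentricity and the same boundary nodes. They are tied under both rules of SFT, which therefore succeeds with probability at most $1/|S|+o(1)$. ∎

## Appendix D. Proof of Theorem 4

The notation here is independent of Appendix A. Let $\nu=t\log d$, so that $\nu=\Theta(\log n)$ and $\nu=d^{o(1)}$.

### A. The Upper Bound

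Let $S_0$ be the snapshot, and let $S_{i+1}$ consist of the nodes of $S_i$ with at least $qd/2$ neighbors in $S_i$. Rank the nodes by the number of rounds they survive.

By (E1), w.h.p. every node has at least $qd/2$ live edges. Then $\mathcal I_{t-i}(s)\subseteq S_i$ by induction, so $s\in S_t$.

Since $|S_i|\le2d^t\le qn/4$, (E3) gives $|S_{i+1}|\le(4\lambda/(qd))^2|S_i|$. Hence
$$|S_t|\le2\left(\frac{16\lambda^2}{q^2d}\right)^t\le d^{(2\gamma+o(1))t}.$$

### B. The Example

Let $a$ be the largest power of two not exceeding $d^{2\gamma}/\nu^2$. Put $b=d/(2a)$ and $K=a/\nu^2$. By Bertrand's postulate, there is a prime $p$ such that $M=|\mathrm{PGL}_2(\mathbb F_p)|=p^3-p$ lies between $K^{t-2}/16$ and $K^{t-2}$. Thus $M=d^{(2\gamma-o(1))t}$. Let $N=\lceil d^{t/\alpha}/M\rceil$.

For $i\le b$ and $j\le a$, choose $x_i\in\mathbb Z_N$ and $y_{ij}\in\mathrm{PGL}_2(\mathbb F_p)$ independently and uniformly. Let $G$ be the Cayley graph of the product group with generators $(x_i,y_{ij})^{\pm1}$. A *fiber* is the set of nodes with a given first coordinate. A *direction* is an index $i$ together with a sign.

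*Girth.* We follow the argument of [12]. Take a nontrivial reduced word of length $l=O(t)$. Substitute generic $2\times2$ matrices for its letters and adjugates for their inverses. The product is not identically scalar, because $\mathrm{SL}_2(\mathbb F_p[x])$ contains free subgroups of every finite rank.

Its entries have degree at most $l$. By the Schwartz–Zippel lemma, and after conditioning on invertibility, the word equals the identity with probability at most $2l/p$. There are at most $2\sqrt p$ words of length at most $\frac12\log_dp$. So w.h.p. $G$ is simple and $d$-regular, with girth at least $\frac12\log_dp=\Omega(t)$.

*Spectrum.* Apply (E4) first to the $y_{ij}$ and then to the $x_i$. W.h.p.,
$$\lambda(G)\le\|A-\mathbb E[A\mid x]\|+\|\mathbb E[A\mid x]-\mathbb EA\|=O(\sqrt{ab\nu})+O(a\sqrt{b\nu})\le d^{1/2+\gamma}.$$

*Saturation.* Call an edge *early* if its index $j$ is at most $a/2$, and *late* otherwise. By (E1) and (E4), the following hold w.h.p. in every direction.

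- Each node has at least $qa/4$ live early edges.
- The matrix of early edges from one fiber to the next is within $O(\sqrt{a\nu})$ of its mean in norm.

By (E3), a subset $W$ of a fiber then has at least $\min(K|W|,qM/4)$ live early neighbors in each direction. So from any node, along any sequence of $t-2$ directions, live early edges reach at least $qM/4$ nodes of the final fiber.

Take one more step along late edges. Their generators and states are independent of everything used so far. A given node of the next fiber is therefore missed with probability at most $(1-q^2/4)^{a/2}$. There are at most $n^3$ choices of starting node, directions and target, and $a/\log n\to\infty$.

Hence, w.h.p., every sequence of $t-1$ directions from every node reaches the whole final fiber by live walks. The same holds for $t$ directions, since each node has a live edge in each direction. By averaging, fix a graph with the required girth and spectrum on which this event holds w.h.p.

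Any sequence of at most $t$ directions can be padded to length $t-1$ or $t$ by moving back and forth. On the event above, $\mathcal I_t(s)$ is therefore exactly the union of the fibers within $t$ steps of the fiber of $s$. A uniform source is uniform within its fiber, so a list of $L$ nodes contains it with probability at most $L/M+o(1)$. ∎

## Appendix E. Necessary Inequalities

**(E1)** A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. Apply this level by level to a rooted tree in which every node above the last level has at least $d/2$ children. W.h.p., for every level $j$, the root has live paths to at least $(qd/4)^j$ nodes of that level.

**(E2)** A forest of maximum degree $\Delta\ge2$ has adjacency norm at most $2\sqrt{\Delta-1}$.

**(E3)** Let $J$ be the $M\times M$ all-ones matrix. If $\|B-(a/M)J\|\le\sigma$, then for all index sets $W$ and $W'$,
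$$\mathbf 1_W^{\mathsf T}B\mathbf 1_{W'}\le\frac{a|W||W'|}M+\sigma\sqrt{|W||W'|}.$$

**(E4)** By the matrix Hoeffding inequality [15], a sum of $m$ independent mean-zero matrices, each of dimension at most $n$ and norm at most $4$, has norm $O(\sqrt{m\log n})$ with probability at least $1-n^{-2}$.
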